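# The Minimax Risk of Distributed U-Estimation near a Degenerate Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a U-statistic is degenerate, the distributed estimators of Chen, Wan, Zhang and Zhou (2023) have $K$ times the variance of the global estimator, where $K$ is the number of machines. We determine how much of this loss is unavoidable. For every square-integrable kernel of order two that is degenerate under a known reference law, we find the minimax risk over nearly degenerate laws, up to universal constants. The rate is explicit in the eigenvalues of the kernel, the degree of degeneracy, $K\ge3$, and the expected number of bits per machine, which must exceed a universal constant. A two-round protocol attains it for every local sample size $n\ge2$. For large $n$, no interactive protocol improves on it, and for some kernels one round is polynomially worse. The same rate holds, locally and asymptotically, for degenerate contrasts in smooth pairwise risk minimization of fixed dimension. The lower bound rests on a new inequality for the Fisher information that a transcript carries about variance components.

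There are seven sections. Section 1 gives the minimax rate and compares it with earlier work. Section 2 treats pairwise risk minimization. Section 3 states the information inequality and three lemmas, which are proved in Section 4. Sections 5 and 6 prove the upper and lower bounds, and Section 7 proves the remaining statements. Unless stated otherwise, $c$ and $C$ are positive universal constants.

## 1 Properties of the minimax risk

Let $P_0$ be a known law on a standard Borel space. Norms of functions are $L^2$ norms under $P_0$ or $P_0^2$. Let $h$ be a symmetric kernel with
$$0<\|h\|<\infty,\qquad \int h(z,z')\,P_0(dz')=0 .\tag{1}$$
Its integral operator $\mathcal H$ has eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$, padded with zeros if the rank is finite. The eigenfunctions $\phi_l$ of the nonzero eigenvalues are orthonormal and centred.

Each of $K\ge3$ machines holds $n\ge2$ independent observations $Z_{k,i}$ from an unknown law $P$, and $N=nK$. The target is $\vartheta(P)=\iint h\,dP\,dP$. For $\tau\ge\|h\|^2$, define the class of probability laws
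$$\mathcal P_n(\tau)=\{P=(1+f)P_0:\ \|f\|_\infty\le1,\ \|\mathcal Hf\|^2\le\tau/N\}.$$
Since $\mathcal Hf(z)=\mathbb E_Ph(z,Z')$ is the first projection of the kernel, $\tau$ measures the distance from degeneracy. On this class, the global U-statistic has MSE at most $C\tau/N^2$.

For the loss $(\theta-h)^2/2$, the naive, SU-ERM and OS-ERM estimators of Chen et al. (2023) all reduce to the average of the within-machine U-statistics. At $P_0$, that average has MSE at least $2K\|h\|^2/N^2$.

We allow the following **protocols**. Machine 1 is the centre, and its whole sample is public at no cost. The other machines write bits on a common board, in any number of rounds, using public and private randomness. The next speaker, the stopping rule and the output $\hat\vartheta$ are functions of the public information. The expected total number of bits must be at most $Kb$ under every law in the class.

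In a **one-round protocol**, each machine other than the centre sends a single prefix-free message that depends only on its own data and the randomness. The output may still use the centre's sample.

Write
$$\mathcal R_n=\inf_{\text{protocols}}\ \sup_{P\in\mathcal P_n(\tau)}\mathbb E_P\{\hat\vartheta-\vartheta(P)\}^2,$$
and let $\mathcal R_n^{\rm one}$ be the infimum over one-round protocols. Define
$$\mathcal D=\inf_{0\le m_1\le m_2<\infty}\left\{\frac{m_1\tau}{b}+\frac1{b^2}\Big(\sum_{m_1<l\le m_2}|\lambda_l|^{2/3}\Big)^3+K\sum_{l>m_2}\lambda_l^2\right\},\tag{2}$$
and let $\mathcal D^{\rm one}$ be the same infimum restricted to $m_1=m_2$. Finally, let $d_K$ be the least integer $d$ with $K\sum_{l>d}\lambda_l^2\le\|h\|^2/2$.

**Theorem 1.** *There are universal constants $b_0,c,C$ such that the following holds under (1), for all $K\ge3$ and $\tau\ge\|h\|^2$.*

*(i) If $b\ge b_0$, then for every $n\ge2$,*
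$$\mathcal R_n\le C\,\frac{\tau+\mathcal D}{N^2}.$$
*An unbiased two-round protocol attains this bound.*

*(ii) If $b\ge1$, there is $n_0=n_0(h,P_0,K,b,\tau)$ such that for $n\ge n_0$,*
$$\mathcal R_n\ge c\,\frac{\tau+\mathcal D}{N^2}.$$
*If $\bar\phi=\max_{l\le d_K}\|\phi_l\|_\infty$ is finite, one may take $n_0=(\bar\phi Kb\,d_K\tau/\lambda_1^2)^{C}$.*

**Theorem 2.** *Under the conditions of Theorem 1(ii), and with $n_0$ as described there,*
$$\mathcal R_n^{\rm one}\ge c\,\frac{\tau+\mathcal D^{\rm one}}{N^2}\qquad(n\ge n_0).$$

In the next two corollaries, $b\ge b_0$ and $n\ge n_0$.

**Corollary 1.** *Suppose $|\lambda_l|\asymp l^{-\alpha}$. If $1/2<\alpha<3/2$, then, with constants depending on the kernel,*
$$N^2\mathcal R_n\asymp\tau+K\max\{b\sqrt K,\ (Kb/\tau)^{1/(2\alpha)}\}^{1-2\alpha}.$$
*For fixed $b$ and $\tau$, the orders of $N^2\times{\rm MSE}$ as $K\to\infty$ are as follows.*

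| Decay | Within-machine average | Lower bound for one round | Minimax |
|---|---|---|---|
| $1/2<\alpha\le1$ | $K$ | $K^{1/(2\alpha)}$ | $K^{1/(2\alpha)}$ |
| $1<\alpha<3/2$ | $K$ | $K^{1/(2\alpha)}$ | $K^{3/2-\alpha}$ |
| $\alpha=3/2$ | $K$ | $K^{1/3}$ | $\log^3K$ |
| $\alpha>3/2$ | $K$ | $K^{1/(2\alpha)}$ | $1$ |

**Corollary 2.** *If $h$ has rank $d$ and its nonzero eigenvalues are $\pm1$, then*
$$N^2\mathcal R_n\asymp\tau+\min\{d\tau/b,\ d^3/b^2,\ Kd\}.$$

**Remark 1.** The three terms in (2) correspond to three treatments of an eigendirection. Leading directions enter through the product of a pilot estimate and fresh data. Intermediate directions receive a correction that removes the first-order effect of the pilot error. The remaining directions are left to within-machine pairs. Theorem 1 says that nothing improves on the best such split by more than a constant factor.

For a fixed kernel and fixed $b,\tau$, (2) gives $\mathcal D=o(K)$, so the loss of a factor $K$ is not optimal as $K\to\infty$. It is unavoidable, however, for the kernels of Corollary 2 with $\tau=d\ge Kb$.

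**Remark 2.** Chen and Peng (2021) and Chen et al. (2023, Supplement, Section 2) identify the loss under degeneracy for particular estimators. Vogel et al. (2019) reduce the variance by repartitioning the data. None of these works gives a lower bound over protocols.

Gopalan et al. (2025) study two parties who hold arbitrary distributions and estimate the mean of a bounded kernel. They obtain spectral bounds that are tight for several specific kernels.

Szabó, Vuursteen and van Zanten (2023), extending Acharya, Canonne and Tyagi (2020), find the one-round detection boundary for a $d$-dimensional Gaussian mean. For $b\le d$, their public-coin boundary for the squared norm has the order of $\sqrt{\mathcal R_n}$ in Corollary 2 at $\tau=d$. For larger $\tau$, the communication term in Corollary 2 can be much larger, so it cannot be derived by testing against $P_0$.

**Remark 3.** The optimal protocol uses $P_0$ and $\tau$, and we do not address adaptation to them. We do not prove that Theorem 2 is tight. Some condition on $n$ is necessary in the lower bounds, since a small sample from a finite space can be sent in full. With uniformly bounded eigenfunctions, polynomial eigenvalue decay and fixed $\tau$, Theorem 1 allows $K$ and $b$ to grow as a small power of $n$.

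## 2 The case of pairwise risk minimization

Let $\ell(\theta;z,z')$ be a symmetric loss on a compact convex set $\Theta\subset\mathbb R^p$, with $p$ fixed. Write $\mathcal L_P(\theta)=\iint\ell\,dP\,dP$, let $\theta(P)$ minimize it, and put $\mathcal L_0=\mathcal L_{P_0}$. We use two conditions.

**(A1)** The loss and its $\theta$-derivatives up to order four are continuous in $\theta$ and uniformly bounded.

**(A2)** $\mathcal L_0$ is strongly convex on $\Theta$, and its minimizer $\theta^*$ is interior.

Put $H_0=\nabla^2\mathcal L_0(\theta^*)$. With expectations under $P_0$, let
$$g(z)=\mathbb E\nabla\ell(\theta^*;z,Z'),\qquad g_2(z)=\mathbb E\nabla^2\ell(\theta^*;z,Z')-H_0,\qquad V_0=\mathbb E\,gg^\top .$$
As in Chen et al. (2023), a contrast $v_0$ is degenerate if $\bar v=H_0^{-1}v_0$ satisfies $\bar v^\top V_0\bar v=0$. With $\psi=-2H_0^{-1}g$, define
$$\begin{aligned}h(z,z')={}&-\bar v^\top\nabla\ell(\theta^*;z,z')-\bar v^\top g_2(z)\psi(z')-\bar v^\top g_2(z')\psi(z)\\&-\tfrac12\nabla^3\mathcal L_0(\theta^*)[\bar v,\psi(z),\psi(z')].\end{aligned}\tag{3}$$
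If $V_0=0$, only the first term remains.

**Theorem 3.** *Assume (A1) and (A2). Let $v_0$ be degenerate, and let the kernel (3) be nonzero. Fix $K\ge3$, $b\ge b_0$ and $\tau\ge\|h\|^2$. Let $\mathcal R_n(v_0)$ be the minimax MSE, over all protocols, for estimating $v_0^\top\theta(P)$ on $\{P\in\mathcal P_n(\tau):\|f\|\le n^{-2/5}\}$. Then*
$$c(\tau+\mathcal D)\le\liminf_{n\to\infty}N^2\mathcal R_n(v_0)\le\limsup_{n\to\infty}N^2\mathcal R_n(v_0)\le C(\tau+\mathcal D).$$

## 3 An information inequality and three lemmas

Write $\circ$ for the coordinatewise product. Information is measured in nats. Consider the random effects model
$$X_k=\mu+G_k\quad(k=1,\dots,K),\qquad\mu=\sigma\circ\xi,\tag{4}$$
where $\xi,G_1,\dots,G_K$ are independent $\mathcal N(0,I_d)$ vectors and $\sigma\in(0,\infty)^d$. Machine $k$ holds $X_k$, and in this section no data are public. Let $T$ be the transcript of a private-coin protocol that always writes at most $B$ bits. Each bit depends only on the board and on the speaker's data and coins, so
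$$\mathbb P(T=t\mid X_1,\dots,X_K)=\prod_kq_{k,t}(X_k),\qquad0\le q_{k,t}\le1.\tag{5}$$
Let $p_\sigma(t)=\mathbb P(T=t)$. The Fisher information in the direction $w\in\mathbb R^d$ is
$$J(\sigma;w)=\sum_{t:\,p_\sigma(t)>0}\frac{\{w^\top\nabla_\sigma p_\sigma(t)\}^2}{p_\sigma(t)}.$$

**Theorem 4.** *For every such protocol and all $d,K,\sigma,w$,*
$$J(\sigma;w)\le32B\|w\|_\infty^2+8K\sum_l\sigma_l^2w_l^2 .$$

**Remark 4.** For a common variance $a=\sigma_l^2$, the information about $a$ is at most $8B/a+2Kd$. The first term decreases as the machines become more dependent, and the proof of Theorem 1(ii) relies on this.

Barnes, Han and Özgür (2020) bound the information about a fixed mean, where the machines are independent. Hadar et al. (2019) treat a correlation shared by two parties. Theorem 4 covers any number of dependent parties.

The first lemma rewrites (2). For $r>0$, let
$$t_l(r)=\min\left\{\frac{\tau}{br},\ \Big(\frac{\lambda_l^2}{b^2r}\Big)^{1/3},\ \frac{K\lambda_l^2}{r}\right\}.\tag{6}$$
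Let $A_i(r)$ be the set of indices at which the $i$-th term is smallest, with ties given to the later term.

**Lemma 1.** *The equation $\sum_lt_l(r)=1$ has a unique root $r_*$. It satisfies $r_*\le K\|h\|^2$ and $r_*/27\le\mathcal D\le3r_*$. The same holds for $\mathcal D^{\rm one}$ if the middle term of (6) is deleted.*

If $\xi$ has a conditional density given a random element $U$, define the Knothe–Rosenblatt transform
$$W^U_l=\Phi^{-1}\{F(\xi_l\mid U,\xi_{<l})\},$$
where $F$ is the conditional distribution function. Then $W^U$ is standard normal and independent of $U$. For constant $U$, it equals $\xi$. In the next two lemmas, the coordinates are labelled so that $|w_1|\le\dots\le|w_d|$.

**Lemma 2.** *Suppose $c_0,\dots,c_d\ge0$ and $I(\xi_{\ge j};Y\mid U,\xi_{<j})\le c_0+\sum_{l\ge j}c_l$ for every $j\ge1$. Then*
$$\mathbb E\|w\circ(W^{U,Y}-W^U)\|^2\le2c_0\|w\|_\infty^2+2\sum_{l\ge1}c_lw_l^2 .$$

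**Lemma 3.** *Let $X=\sigma\circ\xi+G$ as in (4). Let $T$ take finitely many values, with $\mathbb P(T=t\mid\xi,X)=a_t(\xi)q_t(X)$. Put $\beta=I(X;T\mid\xi)$ and $\Sigma={\rm Cov}(X\mid\xi,T)$. Then every square-integrable $y=y(\xi,T)$ satisfies*
$$\mathbb E\,y^\top(I-\Sigma)y\le26\beta\|w\|_\infty^2+8\sum_l\sigma_l^2w_l^2+4\,\mathbb E\|y-w\circ W^T\|^2 .$$

For $y=w\circ W^T$, this bound does not involve how much $T$ reveals about $\xi$. That is what allows us to sum it over machines.

We use the following standard inequalities, in which $\gamma$ is the standard normal law. For a law $\pi$ on $\mathbb R$,
$$\mathcal W_2^2(\pi,\gamma)\le2\,{\rm KL}(\pi\|\gamma)\le\int\{(\log d\pi/d\gamma)'\}^2\,d\pi .\tag{7}$$
Here $\mathcal W_2$ is the quadratic Wasserstein distance, which the monotone coupling attains. The first inequality is due to Talagrand (1996). The second, for smooth positive densities, is due to Gross (1975).

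For a law $\pi$ on $\mathbb R^d$ with mean $\nu$ and covariance $\Gamma$, the maximum entropy property of the normal law gives
$$2\,{\rm KL}(\pi\|\gamma)\ge\|\nu\|^2+{\rm tr}\,\chi(\Gamma),\qquad\chi(x)=x-1-\log x .\tag{8}$$

## 4 Proofs of Lemmas 1–3 and Theorem 4

*Proof of Lemma 1.* The sum is continuous and strictly decreasing in $r$. It tends to infinity as $r\to0$ and is at most $K\|h\|^2/r$. This gives the root and its upper bound.

If a pair $(m_1,m_2)$ gives the value $s$ in (2), then $\sum_lt_l(27s)\le1/27+1/3<1$. Hence $r_*\le27s$.

The three terms in (6) are proportional to increasing powers of $|\lambda_l|$. Thus $A_1,A_2,A_3$ are consecutive intervals, and the first two are finite. At $r=r_*$, the sum of $t_l$ over each interval is at most one. Each corresponding term of (2) is therefore at most $r_*$. The argument without the middle term is identical. □

*Proof of Lemma 2.* Condition on $(U,Y,\xi_{<l})$. Both $W_l^U$ and $W_l^{U,Y}$ are nondecreasing functions of $\xi_l$, and the second is standard normal. By data processing, the divergence of the conditional law of $W_l^U$ from $\gamma$ is at most that of $p(\xi_l\mid U,Y,\xi_{<l})$ from $p(\xi_l\mid U,\xi_{<l})$. Hence (7) gives
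$$\mathbb E(W_l^{U,Y}-W_l^U)^2\le2\iota_l,\qquad\iota_l=I(\xi_l;Y\mid U,\xi_{<l}).$$
By the chain rule, $\sum_{l\ge j}\iota_l\le c_0+\sum_{l\ge j}c_l$. Multiply by $w_j^2-w_{j-1}^2\ge0$, where $w_0=0$, and sum over $j$. □

*Proof of Lemma 3.* We rotate two independent copies, a device used by Geng and Nair (2014) to prove Gaussian optimality. Given $(\xi,T)$, let $X'$ be an independent copy of $X$, and put $X^\pm=(X\pm X')/\sqrt2$.

*Step 1: removing $\xi$ from the covariance.* Let $\varphi$ be the standard normal density. Given $(\xi,T)$, the density of $(X^+,X^-)$ is proportional to
$$\varphi(x^+-\sqrt2\mu)\,\varphi(x^-)\,q_T\Big(\frac{x^++x^-}{\sqrt2}\Big)\,q_T\Big(\frac{x^+-x^-}{\sqrt2}\Big).$$
So, given $(T,X^+)$, the vector $X^-$ is symmetric and independent of $\xi$. Let $\Gamma={\rm Cov}(X^-\mid T,X^+)$. Then $\Sigma=\mathbb E[\Gamma\mid\xi,T]$, and therefore
$$\mathbb E\,y^\top(I-\Sigma)y=\mathbb E\,y^\top(I-\Gamma)y\le\mathbb E\,y^\top Ry,\qquad R=I-\Gamma+(\Gamma-2I)_+ .$$
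The eigenvalues of $R$ lie in $[-1,1]$.

*Step 2: the size of $R$.* The conditional law of $(X,X')$ has expected divergence $2\beta$ from $\mathcal N(\mu,I)^{\otimes2}$. By the chain rule, the law of $X^-$ given $(T,X^+)$ has expected divergence at most $2\beta$ from $\gamma$. Thus (8) gives $\mathbb E\,{\rm tr}\,\chi(\Gamma)\le4\beta$.

For $x>0$ we have $(1-\min\{x,2\})^2\le4\chi(x)$ and $(x-2)_+\le2\chi(x)$. Also, with $\nu=\mathbb E[G\mid\xi,T]$,
$$\mathbb E(I-\Gamma)=\mathbb E(I-\Sigma)=\mathbb E\,\nu\nu^\top,$$
and this matrix has trace at most $2\beta$ by (8). Writing $\Omega={\rm diag}(w)$, we obtain
$$\mathbb E\,{\rm tr}(\Omega R\Omega)\le10\beta\|w\|_\infty^2,\qquad\mathbb E\|R\Omega\|_F^2\le16\beta\|w\|_\infty^2 .\tag{9}$$

*Step 3: the information in $X^+$.* We claim that
$$I(\xi_{\ge j};X^+\mid T,\xi_{<j})\le2I(\xi_{\ge j};X\mid T,\xi_{<j})\le2I(\xi_{\ge j};X\mid\xi_{<j})\le\sum_{l\ge j}\sigma_l^2 .\tag{10}$$
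The first inequality holds because $X$ and $X'$ are i.i.d. given $(\xi,T)$. The last follows from $\log(1+\sigma_l^2)\le\sigma_l^2$.

The middle inequality is the fact that public discussion cannot increase mutual information (Ahlswede and Csiszár, 1993). To verify it, fix $\xi_{<j}$. Let $\pi$ be the law of $(\xi_{\ge j},X)$ and $\pi'$ the product of its marginals. Generate $T$ by the same channel under both laws. The chain rule gives
$${\rm KL}(\pi\|\pi')\ge\mathbb E_\pi{\rm KL}\{\pi(\cdot\mid T)\|\pi'(\cdot\mid T)\}.$$
The channel factorizes, so $\pi'(\cdot\mid T)$ is a product law. The right side is therefore at least the conditional mutual information, which proves (10).

*Step 4: conclusion.* Put $y'=\Omega W^{T,X^+}$. By (10) and Lemma 2,
$$\mathbb E\|y'-\Omega W^T\|^2\le2\sum_l\sigma_l^2w_l^2 .$$
Since $R\preceq I$,
$$y^\top Ry\le y'^\top Ry'+\|Ry'\|^2+2\|y-y'\|^2 .$$
The vector $W^{T,X^+}$ is standard normal and independent of $R$. So the first two terms have the expectations bounded in (9). The last term is at most $4\|y-\Omega W^T\|^2+4\|y'-\Omega W^T\|^2$. □

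*Proof of Theorem 4.* Relabel the coordinates so that $|w_l|$ is nondecreasing, and write $W=W^T$.

*Step 1: regularity.* Pad all transcripts to $B$ bits, and flip each bit independently with a small probability as it is written. As this probability tends to zero, $p_\sigma(t)$ and its gradient converge. It therefore suffices to treat protocols whose $q_{k,t}$ are bounded away from zero.

For such a protocol, $L_t(\mu)=\prod_k\mathbb E\,q_{k,t}(\mu+G_k)$ is bounded above and away from zero, and each of its derivatives is bounded. The same holds for the conditional density of $\xi_l$ given $(T,\xi_{<l})$, divided by $\varphi(\xi_l)$.

Consequently $\varphi(W_l)/\varphi(\xi_l)$ is bounded above and away from zero. Each derivative of $F(\xi_l\mid T,\xi_{<l})$ is at most a polynomial times $\varphi(\xi_l)$. Differentiating $\Phi(W_l)=F$ now shows that $W$ and its derivatives grow at most polynomially. This justifies the integrations by parts below.

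*Step 2: the posterior.* By (5), the $G_k$ are independent given $(\xi,T)$. Let $\nu_k$ and $\Sigma_k$ be their conditional means and covariances, and let $\beta_k=I(X_k;T\mid\xi)$. The $X_k$ are independent given $\xi$, so $\sum_k\beta_k\le H(T)\le B$. Differentiation in $\mu$ gives
$$\nabla\log L_T=\sum_k\nu_k,\qquad-\nabla^2\log L_T=\sum_k(I-\Sigma_k).$$
For $k\ne k'$ we have $\mathbb E[\nu_k\nu_{k'}^\top\mid\xi]=\mathbb E\,G_kG_{k'}^\top=0$. Hence, by (8), the numbers $j_l=\mathbb E(\partial_l\log L_T)^2$ satisfy
$$\sum_lj_l=\sum_k\mathbb E\|\nu_k\|^2\le2B.\tag{11}$$
Let $e^{-V}$ be the density of $\xi$ given $T$. Then
$$\nabla^2V=I+{\rm diag}(\sigma)\sum_k(I-\Sigma_k)\,{\rm diag}(\sigma).$$

*Step 3: a control variate for the score.* Put $\rho_l=w_l/\sigma_l$ and $S=\sum_l\rho_l(\xi_l^2-1)$. The score of $T$ in the direction $w$ is $\mathbb E[S\mid T]$. Define
$$u=\rho\circ W,\qquad\zeta=u^\top\nabla V-{\rm div}\,u,$$
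with derivatives in $\xi$. Integration by parts under $e^{-V}$ gives
$$\mathbb E[\zeta\mid T]=0,\qquad\mathbb E\,S\zeta=\mathbb E\,u^\top\nabla S,\qquad\mathbb E\zeta^2=\mathbb E\,u^\top\nabla^2V\,u+\mathbb E\,{\rm tr}\{(\nabla u)^2\}.$$
The first identity implies $J(\sigma;w)\le\mathbb E(S-\zeta)^2$. The matrix $\nabla u$ is triangular, and $\mathbb ES^2=2\|\rho\|^2$ and $\mathbb E\|u\|^2=\|\rho\|^2$. With a prime denoting differentiation in $\xi_l$, it follows that
$$J(\sigma;w)\le\sum_l\rho_l^2\{3-4\,\mathbb EW_l\xi_l+\mathbb E(W_l')^2\}+\sum_k\mathbb E\,(w\circ W)^\top(I-\Sigma_k)(w\circ W).\tag{12}$$

*Step 4: the first sum.* Let $p_l$ be the density of $\xi_l$ given $(T,\xi_{<l})$. Then
$$(\log p_l)'+\xi_l=\sigma_l\,\mathbb E[\partial_l\log L_T\mid T,\xi_{\le l}].$$
This variable has second moment at most $\sigma_l^2j_l$. It is uncorrelated with $\xi_l$, because $\mathbb E[\partial_l\log L_T\mid\xi]=0$. By (7), $\mathbb E(W_l-\xi_l)^2\le\sigma_l^2j_l$. Hence
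$$\mathbb EW_l\xi_l\ge1-\sigma_l^2j_l/2,\qquad\mathbb E\{(\log p_l)'\}^2\le1+\sigma_l^2j_l .$$

From $p_l=\varphi(W_l)W_l'$ we get $-(\log p_l)'=W_lW_l'-W_l''/W_l'$. Multiplying by $W_lW_l'$ and integrating by parts gives
$$\mathbb E(W_lW_l')^2-2\,\mathbb EW_lW_l''=\mathbb E(W_l')^2 .$$
Therefore
$$\mathbb E\{(\log p_l)'\}^2=\mathbb E(W_l')^2+\mathbb E(W_l''/W_l')^2\ge\mathbb E(W_l')^2 .$$
Each brace in (12) is thus at most $3\sigma_l^2j_l$. By (11), the first sum is at most $6B\|w\|_\infty^2$.

*Step 5: the second sum.* Integrating the other machines out of (5) shows that $(\xi,X_k,T)$ satisfies the hypothesis of Lemma 3. The second sum is therefore at most $26B\|w\|_\infty^2+8K\sum_l\sigma_l^2w_l^2$. □

## 5 Proof of the Upper Bound

*Proof of Theorem 1(i).* For $b\ge1$, we construct a protocol with the stated risk and at most $C_0Kb$ expected bits, where $C_0\ge1$ is universal. Replacing $b$ by $b/C_0$ multiplies $\mathcal D$ by at most $C_0^2$, so the theorem follows with $b_0=C_0$.

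Put $X_{k,l}=n^{-1/2}\sum_i\phi_l(Z_{k,i})$ and $\mu_l=\mathbb EX_{k,l}$. For $P\in\mathcal P_n(\tau)$, we have $P\le2P_0$ and
$$n\vartheta(P)=\sum_l\lambda_l\mu_l^2,\qquad\sum_l\lambda_l^2\mu_l^2\le\tau/K,\qquad{\rm Cov}(X_k)\preceq2I .$$

*The allocation.* Let $r=\max\{r_*,\tau\}$, so that $\tau\le r\le K\tau$ and $\sum_lt_l(r)\le1$. Write $A_i=A_i(r)$ and $A=A_1\cup A_2$. For $l\in A$, put $\kappa_l=Kb\,t_l(r)$. By (6),
$$\kappa_l\le K,\qquad\kappa_l\le K^2b\lambda_l^2/r .$$
On $A_1$ we have $\kappa_l=K\tau/r\ge1$. On $A_2$ we have $\kappa_l^3=K^3b\lambda_l^2/r\ge K\kappa_l$, so again $\kappa_l\ge1$. Moreover $\lambda_l^2/\kappa_l^2=rt_l/K^2$ on $A_2$. These relations and $\|h\|^2\le\tau$ give
$$\sum_{A_1}\frac{\lambda_l^2\mu_l^2}{\kappa_l}\le\frac r{K^2},\qquad\sum_{A_2}\frac{\lambda_l^2}{\kappa_l^2}\le\frac r{K^2},\qquad\sum_A\frac{\lambda_l^2}{\kappa_l}\le\frac{2r}K,\qquad\sum_{A_3}\lambda_l^2\le\frac rK.\tag{13}$$

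Choose two disjoint groups $I_1,I_2$ of $K'=\lfloor(K-1)/2\rfloor\ge K/4$ machines each, neither containing the centre. To send a real number, a machine rounds it randomly and without bias to an adjacent integer $x$. It then writes $x$ in signed unary, using at most $|x|+2$ bits. Roundings are independent.

*Round 1.* For each $l\in A$, exactly $\min\{\lceil\kappa_l\rceil,K'\}$ machines in each group send $X_{k,l}$. This number lies between $\kappa_l/4$ and $2\kappa_l$. Let $\hat\mu^{(j)}$ be the vector of averages from group $j$. The errors $e^{(j)}=\hat\mu^{(j)}-(\mu_l)_{l\in A}$ are independent and centred. Summing variances over machines gives
$${\rm Cov}(e^{(j)})\preceq9\,{\rm diag}(1/\kappa_l).$$
The expected number of bits is at most
$$C\sum_A\kappa_l(1+\mu_l^2)\le C(Kb+Kb\tau/r)\le CKb .$$

*Round 2.* Let $U_k$ be the U-statistic on machine $k$ with kernel $h-\sum_A\lambda_l\phi_l\otimes\phi_l$. Put $\omega_l=1$ on $A_1$ and $\omega_l=2$ on $A_2$. For $k\in I_j\cup\{1\}$, define
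$$Y_k^{(j)}=\sum_A\omega_l\lambda_l\hat\mu_l^{(3-j)}X_{k,l}+nU_k .$$
The centre announces the two pilots and the two values $Y_1^{(j)}$. Machine $k\in I_j$ sends $(Y_k^{(j)}-Y_1^{(j)})/\sqrt{r/K}$.

Hoeffding's variance formula gives
$${\rm Var}(nU_k)\le C\sum_{A_3}\lambda_l^2(\mu_l^2+1)\le Cr/K .$$
Given $\hat\mu^{(3-j)}$, the variables $Y_k^{(j)}$ and $Y_1^{(j)}$ are i.i.d. By (13), their expected conditional variance is at most $Cr/K$. So each message of this round has bounded expected length.

*The estimate.* Let $\bar Y$ be the average of the $2K'$ reconstructed values $Y_k^{(j)}$, and set
$$n\hat\vartheta=\bar Y-\sum_{A_2}\lambda_l\hat\mu_l^{(1)}\hat\mu_l^{(2)} .$$
Let $\bar G^{(j)}$ be the average of $X_k-\mu$ over $I_j$. Its covariance is at most $8I/K$, and it is independent of $e^{(3-j)}$. Expanding,
$$\begin{aligned}n(\hat\vartheta-\vartheta)={}&\frac12\sum_{A_1}\lambda_l\mu_l(e_l^{(1)}+e_l^{(2)})-\sum_{A_2}\lambda_le_l^{(1)}e_l^{(2)}\\&+\frac12\sum_{j=1}^2\sum_A\omega_l\lambda_l(\mu_l+e_l^{(3-j)})\bar G_l^{(j)}+\frac n{2K'}\sum_{k\in I_1\cup I_2}(U_k-\mathbb EU_k)+\eta,\end{aligned}$$
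where $\eta$ is the average rounding error of Round 2.

Every term is centred. For independent centred vectors $x,y$ whose covariances are at most diagonal matrices $D_1,D_2$, and diagonal $\Lambda$, we have $\mathbb E(x^\top\Lambda y)^2\le{\rm tr}(\Lambda^2D_1D_2)$. Together with (13), this bounds the second moment of each of the first three terms by $Cr/K^2$. The last two are averages of $2K'$ uncorrelated variables with variance at most $Cr/K$.

Thus the MSE of $\hat\vartheta$ is at most $Cr/N^2$, and Lemma 1 finishes the proof. □

**Remark 5.** The step on $A_1$ follows the two-stage idea of Butucea, Rohde and Steinberger (2023) for locally private estimation. The step on $A_2$ is the classical correction for quadratic functionals (Bickel and Ritov, 1988). It also underlies the debiasing protocol of Gopalan et al. (2025).

## 6 Proofs of Theorems Related to the Lower Bounds

We first treat a Gaussian version of the problem, by the method of two fuzzy hypotheses (Tsybakov, 2009). Let
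$$d=d_K,\qquad\Lambda={\rm diag}(\lambda_1,\dots,\lambda_d),\qquad Q(\mu)=\mu^\top\Lambda\mu,\qquad B=\lceil10Kb\rceil .$$
Machine $k$ holds $X_k=\mu+G_k$. Protocols are as in Section 1, including the role of the centre, but have no budget.

**Lemma 4.** *There is a prior with $\mathbb E\|\mu\|^2\le M_0:=b+d+\tau/\lambda_1^2$ such that, for every protocol with output $\hat Q$, the following two statements hold together with probability at least $0.4$:*

*(a) $\|\Lambda\mu\|^2\le\tau/(2K)$;*

*(b) more than $B$ bits are written, or $|\hat Q-Q(\mu)|\ge c\sqrt{\tau+\mathcal D}/K$.*

*For one-round protocols, the same holds with $\mathcal D^{\rm one}$ and a possibly different prior.*

*Proof of Lemma 4.* Let $r$ be the relevant root in Lemma 1, let $t_l=t_l(r)$, and let $\varepsilon$ be a small universal constant. The prior will be the equal mixture of the laws of two vectors $\mu^0,\mu^1$. We verify two properties.

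- Under either hypothesis, with probability at least $0.98$, statement (a) holds and an estimate within $c\sqrt{\tau+r}/K$ of $Q(\mu)$ identifies the hypothesis.
- Some record determines $\hat Q$ and this identification whenever at most $B$ bits are written, and its two laws are within total variation $0.1$.

A test based on the record errs with probability at least $0.45$. So these properties imply the lemma.

*Case 1: $\tau>\varepsilon^4r$.* Let $\mu^j$ have first coordinate $s_j$ and other coordinates zero, where
$$s_1=\frac{\sqrt{\tau/K}}{2|\lambda_1|}\ge\frac1{2\sqrt K},\qquad s_0=s_1-\frac\varepsilon{\sqrt K}.$$
Both vectors satisfy (a), and their values of $Q$ differ by at least $\varepsilon\sqrt\tau/(2K)$. The two laws of the entire data are within total variation $\varepsilon$.

In the remaining cases, $\tau\le\varepsilon^4r$. The definition of $d_K$ then gives $\sum_{l\le d}t_l\ge1/2$. For $l\le d$, put
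$$\delta_l=\frac{\sqrt r\,t_l}{K|\lambda_l|}>0,\qquad\text{so that}\qquad\sum_l|\lambda_l|\delta_l\ge\frac{\sqrt r}{2K}.$$
The third, first and middle terms of (6) give, respectively,
$$K\sum_l\delta_l^2\le1,\qquad Kb\sum_l\lambda_l^2\delta_l^2\le\frac\tau K,\qquad(Kb)^2\sum_l\lambda_l^2\delta_l^4\le\frac r{K^2}.\tag{14}$$
The last inequality is available, and needed, only in Case 2. In both cases below, the bound on $\mathbb E\|\mu\|^2$ follows from the first.

*Case 2: general protocols.* Let $\mu^j$ have independent $\mathcal N(0,a_l^j)$ coordinates, where
$$a_l^0=\varepsilon^3Kb\delta_l^2+\varepsilon^2\delta_l1\{\lambda_l<0\},\qquad a_l^1=\varepsilon^3Kb\delta_l^2+\varepsilon^2\delta_l1\{\lambda_l>0\}.$$
The two means of $Q$ differ by $\Delta=\varepsilon^2\sum_l|\lambda_l|\delta_l\ge\varepsilon^2\sqrt r/(2K)$. The arithmetic–geometric mean inequality gives $a_l^j\le2\varepsilon^3Kb\delta_l^2+\varepsilon/K$. By (14),
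$$\mathbb E\|\Lambda\mu^j\|^2\le\frac{3\varepsilon\tau}K,\qquad{\rm Var}\,Q(\mu^j)\le\frac{16\varepsilon^6r+4\varepsilon^2\tau}{K^2}\le80\varepsilon^2\Delta^2 .$$
For small $\varepsilon$, with probability at least $0.98$, statement (a) holds and $Q(\mu^j)$ is within $\Delta/4$ of its mean. This is the first property.

The record consists of the public coins, $X_1$, and the transcript stopped after $B$ bits. Put $\gamma_l^j=a_l^j/(1+a_l^j)$. Under hypothesis $j$, the coordinates of $X_1$ are independent $\mathcal N(0,1+a_l^j)$ variables, and
$$\mu=\gamma^j\circ X_1+\sqrt{\gamma^j}\circ\xi,$$
with $\xi$ standard normal and independent of $X_1$. By (14), $K\sum_l(a_l^1-a_l^0)^2\le\varepsilon^4$. We pass from $j=0$ to $j=1$ in three steps.

First, change the law of $X_1$. The divergence is at most $\frac12\sum_l(a_l^1-a_l^0)^2\le\varepsilon^4$.

Second, change the conditional mean of $\mu$. Even if $\xi$ and all the data are revealed, the divergence is at most
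$$\frac K2\sum_l(\gamma_l^1-\gamma_l^0)^2(1+a_l^1)\le\varepsilon^4 .$$

Third, condition on $X_1$ and the public coins, and absorb the known conditional mean into the protocol. Move the standard deviations along
$$\sigma(s)=\sqrt{\gamma^0}+sw,\qquad w=\sqrt{\gamma^1}-\sqrt{\gamma^0},\qquad0\le s\le1 .$$
The map $x\mapsto x/\sqrt{1+x^2}$ is 1-Lipschitz. Hence
$$w_l^2\le\Big(\sqrt{a_l^1}-\sqrt{a_l^0}\Big)^2\le\frac\varepsilon{4Kb},\qquad\sigma_l(s)|w_l|\le|\gamma_l^1-\gamma_l^0|\le|a_l^1-a_l^0| .$$
Theorem 4 gives $J(\sigma(s);w)\le C\varepsilon$. By the Cauchy–Schwarz inequality, this step costs at most $\frac12\int_0^1\sqrt{J(\sigma(s);w)}\,ds$ in total variation.

With Pinsker's inequality for the first two steps, the total is at most $C\sqrt\varepsilon$. This is the second property.

*Case 3: one-round protocols.* Put
$$\bar\sigma_l^2=Kb\delta_l^2+1/K,\qquad w_l=\varepsilon\,{\rm sign}(\lambda_l)\,\delta_l/\bar\sigma_l,\qquad\sigma(s)=\varepsilon\bar\sigma+sw,$$
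and let $\mu^s=\sigma(s)\circ\xi$ for $0\le s\le1$. Since $\bar\sigma_l^2\ge2\delta_l$, we have $|w_l|\le\varepsilon\bar\sigma_l/2$. By (14),
$$\mathbb E\|\Lambda\mu^s\|^2\le\frac{5\varepsilon^2\tau}K,\qquad\|w\|^2\le\varepsilon^2,\qquad Kb\|w\|_\infty^2\le\varepsilon^2,\qquad K\sum_l\sigma_l(s)^2w_l^2\le3\varepsilon^4 .\tag{15}$$
Moreover,
$$Q(\mu^1)-Q(\mu^0)\ge\varepsilon^2\sum_l|\lambda_l|\delta_l\xi_l^2 .$$
Apply Markov's inequality to $\sum_l|\lambda_l|\delta_l1\{|\xi_l|\le\varepsilon\}$. With probability at least $1-2\varepsilon$, the gap is at least $\varepsilon^4\sqrt r/(4K)$. We include $\xi$ in the record, so choosing the nearer of $Q(\mu^0)$ and $Q(\mu^1)$ gives the first property.

Condition on the public coins, and let machines $2,\dots,K$ speak in order. If more than $B$ bits have already been written, let $T_k$ be a null symbol. Otherwise let $T_k$ be the message of machine $k$, cut after $B$ bits. Then $T=(T_k)$ is a transcript of at most $2B$ bits. The record is $(\xi,X_1,T)$ together with the public coins.

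Define $\nu_k,\Sigma_k$ as in the proof of Theorem 4, and put $y=w\circ\xi$. Since $\mathbb E[\nu_k\nu_k^\top+\Sigma_k\mid\xi]=I$, the Fisher information of the record about $s$ is
$$\|w\|^2+\sum_{k\ge2}\mathbb E(y^\top\nu_k)^2=\|w\|^2+\sum_{k\ge2}\mathbb E\,y^\top(I-\Sigma_k)y .\tag{16}$$
The law of $X_k$ given $(\xi,T)$ depends only on $(\xi,T_k)$. The triple $(\xi,X_k,T_k)$ satisfies the hypothesis of Lemma 3, and $\sum_kI(X_k;T_k\mid\xi)\le2B$.

Relabel the coordinates by increasing $|w_l|$. The variable $T_k$ is generated from $X_k$ and one binary flag, so
$$I(\xi_{\ge j};T_k\mid\xi_{<j})\le1+\tfrac12\sum_{l\ge j}\sigma_l(s)^2 .$$
Lemma 2 with constant $U$ now gives
$$\mathbb E\|y-w\circ W^{T_k}\|^2\le2\|w\|_\infty^2+\sum_l\sigma_l(s)^2w_l^2 .$$
By Lemma 3 and (15), the information (16) is at most $C\varepsilon^2$. The two laws of the record are therefore within total variation $C\varepsilon$. □

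*Proof of Theorem 1(ii) and Theorem 2.* Let $M=100M_0$. Let $\phi_l^{(n)}$ be $\phi_l$ truncated at $\pm n^{1/4}$ and recentred. For $\|\mu\|^2\le M$, put
$$f_\mu=n^{-1/2}\sum_{l\le d}\mu_l\phi_l^{(n)},\qquad P_\mu=(1+f_\mu)P_0 .$$
Since $\phi_l^{(n)}\to\phi_l$ in $L^2$, we have, uniformly on this ball,
$$\|f_\mu\|_\infty\to0,\qquad n\|\mathcal Hf_\mu\|^2\to\|\Lambda\mu\|^2,\qquad n\vartheta(P_\mu)\to Q(\mu).\tag{17}$$
For large $n$, statement (a) therefore implies $P_\mu\in\mathcal P_n(\tau)$.

*Simulating a sample.* We use Le Cam's coupling of likelihood ratios (Le Cam and Yang, 2000). Under $P_0^n$, the vector $S_n=n^{-1/2}\sum_i\phi^{(n)}(Z_i)$ converges in law to $\mathcal N(0,I_d)$. A Taylor expansion gives
$$L_{n,\mu}:=\prod_i\{1+f_\mu(Z_i)\}=\exp\{\mu^\top S_n-\|\mu\|^2/2+o_{\mathbb P}(1)\}.$$
Couple the sample with $X\sim\mathcal N(0,I_d)$ so that $S_n-X\to0$ in probability. Put $L_\mu=\exp(\mu^\top X-\|\mu\|^2/2)$. Both ratios have mean one, so Scheffé's argument gives
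$$\mathbb E|L_{n,\mu}-L_\mu|\to0.\tag{18}$$

Consider the conditional law of the sample given $X$ in this coupling. It does not depend on $\mu$. When applied to an input with law $\mathcal N(\mu,I)$, it produces a sample whose $P_0^n$-density is $\mathbb E[L_\mu\mid Z_1,\dots,Z_n]$. By (18), this sample is within $o(1)$ of $P_\mu^n$ in total variation.

*The reduction.* Take any protocol within the budget, and let $R$ be its maximal MSE. Let each machine simulate a sample from its $X_k$, run the protocol, and set $\hat Q=n\hat\vartheta$. This gives a Gaussian protocol, which has one round if the original does.

Under the prior of Lemma 4, $\|\mu\|^2>M$ has probability at most $0.01$. On the ball, the average simulation error for all $K$ machines tends to zero by dominated convergence. Under any law in $\mathcal P_n(\tau)$, more than $B$ bits are written with probability at most $0.1$. Lemma 4, (17) and Markov's inequality now give
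$$0.4\le0.11+o(1)+\frac{CN^2R}{\tau+\mathcal D},$$
where the $o(1)$ term does not depend on the protocol. For one-round protocols, $\mathcal D^{\rm one}$ replaces $\mathcal D$. This proves both lower bounds.

*The explicit threshold.* Suppose $\bar\phi<\infty$, and take $\phi_l^{(n)}=\phi_l$. Then the last two limits in (17) are equalities, and $\|f_\mu\|_\infty\le\bar\phi\sqrt{Md/n}$.

We use the following consequence of Zaitsev (1987, Theorem 1.1) and Strassen's coupling theorem. Let $S$ be a sum of independent centred vectors in $\mathbb R^d$ with norms at most $a$, and let $x>0$. Then $S$ can be coupled with a centred normal vector $X$ of the same covariance so that
$$\mathbb P(\|S-X\|>x)\le Cd^3\exp\{-x/(Cd^3a)\}.$$
Apply this to $S_n$ with $a=\bar\phi\sqrt{d/n}$ and $x=n^{-1/4}$. By Hoeffding's inequality,
$$\mathbb P\Big(\Big|\sum_if_\mu(Z_i)^2-\|\mu\|^2\Big|>n^{-1/4}\Big)\le2\exp\Big\{-\frac{2\sqrt n}{\bar\phi^4M^2d^2}\Big\}.$$
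When $\|f_\mu\|_\infty\le1/2$, the cubic remainder in $\log L_{n,\mu}$ is at most $n\|f_\mu\|_\infty^3$.

Now let $n\ge(\bar\phi Kbd\tau/\lambda_1^2)^C$ with $C$ large; the base is at least 3. Then $|\log L_{n,\mu}-\log L_\mu|\le n^{-1/8}$ outside an event of probability at most $\exp(-n^{1/8})$. Both ratios have second moment at most $e^M$. Hence, uniformly on the ball,
$$\mathbb E|L_{n,\mu}-L_\mu|\le2n^{-1/8}+2\exp\{(M-n^{1/8})/2\}\le0.01/K .$$
The reduction therefore holds with $0.01$ in place of $o(1)$. □

## 7 Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* Write $\langle\cdot,f\rangle$ for integration against $f\,dP_0$. By (A1), the derivatives of $\mathcal L_P$ and $\mathcal L_0$ differ uniformly by $O(\|f\|)$. By (A2), for small $\|f\|$ the minimizer $\theta(P)$ is unique and interior, and $x=\theta(P)-\theta^*=O(\|f\|)$. We have
$$\nabla\mathcal L_P(\theta^*)=2\langle g,f\rangle+\iint\nabla\ell(\theta^*;z,z')f(z)f(z')\,dP_0^2,$$
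$$\nabla^2\mathcal L_P(\theta^*)=H_0+2\langle g_2,f\rangle+O(\|f\|^2).$$
Expanding $\nabla\mathcal L_P(\theta^*+x)=0$ gives
$$0=\nabla\mathcal L_P(\theta^*)+H_0x+2\langle g_2,f\rangle x+\tfrac12\nabla^3\mathcal L_0(\theta^*)[\cdot,x,x]+O(\|f\|^3).$$
In particular, $x=\langle\psi,f\rangle+O(\|f\|^2)$. Substitute this in the two quadratic terms and multiply by $\bar v^\top$. Degeneracy means that $\bar v^\top g=0$ almost surely, so
$$v_0^\top\theta(P)=v_0^\top\theta^*+\iint h(z,z')f(z)f(z')\,dP_0^2+O(\|f\|^3),$$
with $h$ as in (3).

This kernel satisfies (1), because $\bar v^\top g=0$ and both $g_2$ and $\psi$ are centred. The integral is therefore $\vartheta(P)$. On the stated class, the remainder is $O(n^{-6/5})=o(1/N)$.

The upper bound follows from Theorem 1(i). The proof of Theorem 1(ii) uses the risk and the budget only at laws with $\|f\|=O(n^{-1/2})$, so it gives the lower bound on this smaller class. □

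*Proof of Corollary 1.* Here constants may depend on the kernel. Let $1/2<\alpha<3/2$ and $m_2=m\ge1$. Consider separately $m_1\ge m/2$ and $m_1<m/2$. The minimum over $m_1$ of the first two terms of (2) then has order
$$\min\{m\tau/b,\ m^{3-2\alpha}/b^2\}.$$
The third term has order $Km^{1-2\alpha}$. The first expression increases in $m$, the second decreases, and they meet at $m=\max\{b\sqrt K,(Kb/\tau)^{1/(2\alpha)}\}$. The choice $m_2=0$ gives order $K$, which is no smaller. This proves the formula.

Now fix $b$ and $\tau$. For $\alpha\ge3/2$, the choice $(m_1,m_2)=(0,K)$ gives the upper bounds in the table. For $\alpha>3/2$, the term $\tau$ gives the lower bound. For $\alpha=3/2$, a pair with value at most $\log^3K$ must have $m_1\le C\log^3K$ and, for large $K$, $m_2\ge K^{1/4}$. Its middle term is then at least $c\log^3K$.

For one round, $\mathcal D^{\rm one}\asymp\inf_{m\ge1}(m+Km^{1-2\alpha})\asymp K^{1/(2\alpha)}$. The column for the within-machine average follows from Hoeffding's variance formula. □

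*Proof of Corollary 2.* One of the three blocks in (2) contains at least $d/3$ nonzero eigenvalues, which gives the lower bound on $\mathcal D$. Placing all $d$ eigenvalues in a single block gives the upper bound. □

## References

Acharya, J., C. L. Canonne, and H. Tyagi (2020). Distributed signal detection under communication constraints. *Conference on Learning Theory*.

Ahlswede, R. and I. Csiszár (1993). Common randomness in information theory and cryptography. I. Secret sharing. *IEEE Transactions on Information Theory 39*.

Barnes, L. P., Y. Han, and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research 21*.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A 50*.

Butucea, C., A. Rohde, and L. Steinberger (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *The Annals of Statistics 51*.

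Chen, L., A. T. K. Wan, S. Zhang, and Y. Zhou (2023). Distributed algorithms for U-statistics-based empirical risk minimization, with Supplementary Material. *Journal of Machine Learning Research 24*.

Chen, S. X. and L. Peng (2021). Distributed statistical inference for massive data. *The Annals of Statistics 49*.

Geng, Y. and C. Nair (2014). The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Transactions on Information Theory 60*.

Gopalan, P., R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson (2025). The communication complexity of distributed estimation. arXiv:2511.21015.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics 97*.

Hadar, U., J. Liu, Y. Polyanskiy, and O. Shayevitz (2019). Communication complexity of estimating correlations. *ACM Symposium on Theory of Computing*.

Le Cam, L. and G. L. Yang (2000). *Asymptotics in Statistics: Some Basic Concepts* (2nd ed.). Springer: New York.

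Szabó, B., L. Vuursteen, and H. van Zanten (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *The Annals of Statistics 51*.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis 6*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer: New York.

Vogel, R., A. Bellet, S. Clémençon, O. Jelassi, and G. Papa (2019). Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields 74*.
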